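\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\bz}{{\bf z}}
\newcommand{\one}{{\bf 1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\newtheorem{assj}{Assumption}
\newtheorem{lemj}{Lemma}
\newtheorem{thmj}{Theorem}
\newtheorem{corj}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{remj}{Remark}

\newcommand{\pb}{\noindent\textbf{Proof.} }
\newcommand{\pe}{\hfill\rule{4pt}{8pt}\medskip}

\begin{document}
\title{Nash Equilibrium Seeking With Arbitrary Gains Over Time-Varying Directed Networks With Relays: A Necessary and Sufficient Condition on the Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: We determine the games in which consensus-based gradient play works over all directed networks without a large gain and without compensation of the graph imbalance. Decisions are scalar and unconstrained. A network may vary in time, contain relays, and host a player at several nodes. The only obstruction is a convex set of decision profiles, called a trap, whose boundary the players can restore by unilateral improvements. For smooth convex games with nondegenerate equilibria, monotone or not, we prove that three properties are equivalent: the game has no trap; no fixed weight-balanced network has a spurious rest point; every bounded solution converges exponentially to a Nash equilibrium on every uniformly jointly strongly connected network with bounded weights. For strongly monotone Lipschitz games, global exponential stability on all these networks holds exactly when neither the game nor any of its scaling limits has a trap. For strongly monotone quadratic games the condition is a spectral one, and it is already necessary on switching networks with one node per player and no relays. On fixed networks of this last kind it is sufficient but not necessary.

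\section{Introduction}

When the players of a noncooperative game cannot observe each other's decisions, a common way to reach a Nash equilibrium is to combine gradient play with consensus. Each player keeps an estimate of the whole decision profile, averages it with the estimates of its neighbors, and corrects its own entry along its partial gradient \cite{gadjov}; see \cite{ye,tatarenko} for related designs. The rule is local, but its usual convergence conditions are not. They require the averaging to be fast compared with constants of the whole game and the whole graph.

Tang, Yi, Zhang and Liu \cite{tang} extended the rule of \cite{gadjov} to strongly connected digraphs by adding two devices. One is a proportional gain that exceeds a threshold depending on the game and on the algebraic connectivity. The other is an estimator of the left null vector of the Laplacian, which cancels the imbalance of the graph. They obtained global exponential stability in strongly monotone Lipschitz games. Discrete-time results for directed or time-varying graphs likewise restrict the step size in terms of the network, or let it vanish \cite{bianchi-tv,bianchi-dir,end}. On undirected graphs, adaptive gains can be raised until they are large enough \cite{depersis}. The closest result to ours is due to Nguyen et al.\ \cite{nguyen}, who showed that diagonal dominance of the pseudogradient permits network-independent step sizes on digraphs. All of these conditions are sufficient ones.

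This leaves a basic question about the design in \cite{tang}: \emph{in which games can both devices be dropped, whatever the network?} We answer it for games with scalar unconstrained decisions, the setting of \cite{tang}, and for networks that may vary in time, contain relays, and host a player at several nodes. The answer involves no graph. Roughly, a \emph{trap} is a compact convex set of profiles such that on each of its supporting hyperplanes some player gains by moving outward. Our results are as follows.

\begin{itemize}
\item In a smooth convex game with nondegenerate equilibria and no trap, every bounded solution converges exponentially to a Nash equilibrium, for every gain and every uniformly jointly strongly connected network with bounded weights. If there is a trap, then some fixed weight-balanced network has a spurious rest point, and some periodic network with relays and one node per player oscillates forever (Theorem \ref{thm:main}). So a static property of balanced networks decides the dynamic behavior on all unbalanced and switching ones.
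\item Under the assumptions of \cite{tang} on the game, global exponential stability holds on all these networks if and only if the game and its scaling limits have no trap (Theorem \ref{thm:global}). No boundedness is assumed here.
\item For strongly monotone quadratic games, this is equivalent to a spectral condition on products of best responses. It is also equivalent to convergence on all switching networks that consist of the $N$ players alone (Theorem \ref{thm:quad}).
\end{itemize}

The criterion covers games with a strictly convex coercive potential, a class of nonlinear oligopoly and network games that need not be monotone, strongly monotone games with strategic complements, and games with contracting best responses. In particular, the example in \cite{tang} needs neither of the two devices. On the other hand, an exact potential game with a unique equilibrium can have a trap.

There are precedents for statements of this kind. Chazan and Miranker \cite{chazan} characterized the linear iterations that converge under all asynchronous schedules, and the nonlinear theory of such iterations rests on nested boxes \cite{bertsekas}. In game theory, the outcome of learning is tied to improvement cycles \cite{monderer} and to iterated dominance \cite{milgrom}. In our problem whole profiles are averaged, so that general convex sets take the place of boxes and cycles. Deducing convergence from the uniqueness of rest points of an enlarged system is familiar from the theory of monotone systems \cite{enciso}, although no order structure is available here. Our main tool, Lemma \ref{lem:max}, is in the spirit of the maximum principles for convex sets in parabolic systems \cite{weinberger,evans}.

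Section \ref{sec:pre} collects background material and Section \ref{sec:form} states the problem. Section \ref{sec:main} contains the theorems and their proofs. Three examples follow in Section \ref{sec:ex}, and Section \ref{sec:con} closes the paper.

\section{Preliminaries}\label{sec:pre}

\subsection{Convex analysis}

Let $\mathcal N=\{1,\dots,N\}$, let $e_i$ be the $i$th unit vector, and let $\|\cdot\|$ be the Euclidean norm. For a nonempty $S\subseteq\mathcal N$, write $\R^S$ for the span of $\{e_i\}_{i\in S}$. An affine subspace $E=c+\R^S$ is called an \emph{$S$-slice}. For a subset of a slice, $\inte$ denotes the interior relative to that slice. A map $G\colon\R^N\to\R^N$ is \emph{strongly monotone} if $(x-y)^\top(G(x)-G(y))\ge\mu\|x-y\|^2$ for some $\mu>0$ and all $x,y$.

We use the following standard facts about subsets of $E$ \cite{rockafellar}.
\begin{itemize}
\item A convex set and its closure have the same interior. If $K$ is convex and $x\in K\setminus\inte K$, then $K$ has a nonzero \emph{outward normal} at $x$, that is, a vector $p\in\R^S$ with $p^\top(y-x)\le0$ for all $y\in K$.
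\item If $K$ is closed and convex, then $\dist(\cdot,K)$ is convex and the projection $w\mapsto\hat w$ onto $K$ is nonexpansive. At $w\in E\setminus K$ the distance has gradient $(w-\hat w)/\|w-\hat w\|$, which is an outward normal at $\hat w$.
\item If $P=\conv\{v_1,\dots,v_n\}$, there are continuous functions $\lambda_m>0$ on $\inte P$ with $\sum_m\lambda_m(x)=1$ and $\sum_m\lambda_m(x)v_m=x$. For instance, take the weights of maximal entropy. We call them \emph{barycentric weights}.
\end{itemize}

\subsection{Graph theory}

A time-varying digraph on the nodes $1,\dots,M$ is given by measurable weights $a_{km}(t)\ge0$, $k\ne m$, $t\in\R$. Node $k$ listens to node $m$ when $a_{km}(t)>0$. The Laplacian acts by $(L(t)h)_k=\sum_ma_{km}(t)(h_k-h_m)$. A fixed digraph is \emph{weight-balanced} if $\sum_ma_{km}=\sum_ma_{mk}$ for all $k$.

For $\bar a,T,\delta>0$, let $\mathcal A=\mathcal A(\bar a,T,\delta)$ be the set of weights with $a_{km}\le\bar a$ such that, for every $t$, the edges with $\int_t^{t+T}a_{km}\ge\delta$ form a strongly connected digraph. Weights are \emph{admissible} if they belong to some such set. This is the usual uniform joint strong connectivity \cite{moreau}. The set $\mathcal A$ is invariant under time shifts, and it is compact and metrizable in the weak$^*$ topology of $L^\infty$.

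For $a\in\mathcal A$, the transition matrix $\Psi(t,s)$ of $\dot h=-L(t)h$ is row stochastic, and entrywise
\[
\Psi(t+T,t)\ge e^{-M\bar aT}\Big(I+\int_t^{t+T}[a_{km}(s)]\,ds\Big).
\]
Multiplying $M$ such matrices gives $\beta>0$ with
\begin{align}\label{eq:positive}
\Psi_{km}(t,s)\ge\beta\quad\text{for all }k,m\text{ whenever }t-s\ge MT.
\end{align}
Hence $\max_kh_k-\min_kh_k$ contracts by the factor $1-\beta$ in time $MT$. In particular, a solution of $\dot h=-L(t)h$ that is bounded on $(-\infty,0]$ is a constant multiple of $\one$.

\section{Problem formulation}\label{sec:form}

Player $i\in\mathcal N$ chooses $z_i\in\R$ to minimize a cost $J_i(z)$, where $z=(z_1,\dots,z_N)$. A profile is a Nash equilibrium if no player can lower its cost by a unilateral change. The pseudogradient $F$ has components $F_i=\partial J_i/\partial z_i$.

\begin{assj}\label{ass:convex}
Each $J_i$ is twice continuously differentiable and is convex in $z_i$.
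\end{assj}

The Nash equilibria are then the zeros of $F$.

\begin{assj}\label{ass:regular}
The Jacobian $DF$ is nonsingular at every Nash equilibrium.
\end{assj}

For global exponential stability we use the stronger hypothesis of \cite{gadjov,tang}. It implies Assumption \ref{ass:regular} and the existence of a unique equilibrium.

\begin{assj}\label{ass:monotone}
The map $F$ is strongly monotone and globally Lipschitz.
\end{assj}

A \emph{network} consists of $M$ nodes, admissible weights, and for each node $k$ a set $O_k\subseteq\mathcal N$ of players hosted there. Every player is hosted by at least one node. Node $k$ stores an estimate $\bz^k\in\R^N$ of the profile and can evaluate $F_i$ for $i\in O_k$. With a gain $\alpha>0$, the dynamics are
\begin{align}\label{sys}
\dot\bz^k=\alpha\sum_{m}a_{km}(t)(\bz^m-\bz^k)-\sum_{i\in O_k}F_i(\bz^k)e_i,\qquad k=1,\dots,M.
\end{align}
We write $\bz$ for the stacked state. A node with $O_k=\emptyset$ is a \emph{relay}. It may be a router, or an agent that takes no part in this game. A network is \emph{simple} if each player is hosted by exactly one node and no node hosts two players. The decision of player $i$ is then the $i$th entry at its node. A simple network without relays is \emph{standard}.

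On a fixed standard network, \eqref{sys} is the first algorithm of \cite{tang}. Their second algorithm multiplies $a_{km}$ by a continuous positive estimate $\xi_k^k(t)$ that has a positive limit \cite[Lemma 2]{tang}. The resulting weights are admissible, so that algorithm is also of the form \eqref{sys}.

Our goal is to characterize the games in which \eqref{sys} finds a Nash equilibrium on every network. Scaling the weights preserves admissibility and balance. The answer is therefore the same for each $\alpha>0$, and we take $\alpha=1$ in the proofs.

\section{Main result}\label{sec:main}

We first define traps and turn them into networks on which \eqref{sys} fails. We then show that there is no other obstruction. The lemmas are stated for a locally Lipschitz map $G\colon\R^N\to\R^N$ in place of $F$, because they will also be applied to scaling limits of $F$.

\subsection{Games with a trap}

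\begin{defn}
A compact convex set $C\subset\R^N$ with more than one point is a \emph{trap} of $G$ if the following hold.
\begin{itemize}
\item[\rm(T1)] For every $p\in\R^N$ such that $p^\top z$ is not constant on $C$, there are a maximizer $x$ of $p^\top z$ over $C$ and a player $i$ with $p_iG_i(x)<0$.
\item[\rm(T2)] Each $G_i$ has a zero in $C$.
\end{itemize}
\end{defn}

If $z_i$ is not constant on $C$, then (T1) with $p=\pm e_i$ shows that $G_i$ changes sign on $C$. So (T2) only concerns the players whose decisions are constant on $C$.

An \emph{improving move} of player $i$ is a step from $x$ to $y=x+\varepsilon e_i$ such that $\varepsilon G_i<0$ on the closed segment $[x,y]$. A move remains improving after a small translation or a small locally uniform change of $G$.

\begin{lemj}\label{lem:polytope}
The map $G$ has a trap if and only if there are an $S$-slice $E$ and improving moves $x_k\to y_k$, $k=1,\dots,n$, inside $E$ such that, with $P=\conv\{y_1,\dots,y_n\}$, every $x_k$ lies in $\inte P$ and every $G_j$, $j\notin S$, has a zero in $\inte P$. In this case each player in $S$ makes one of these moves in each of the two directions.
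\end{lemj}
\pb Suppose the moves are given. A linear function $p^\top z$ that is not constant on $P$ attains its maximum at some $y_k$, and $p^\top x_k<p^\top y_k$. Hence $p_iG_i(y_k)<0$ for the player $i$ who makes this move. So $P$ is a trap. The choice $p=\pm e_i$ proves the last assertion.

Conversely, let $C$ be a trap. Let $S$ be the set of coordinates that are not constant on $C$, and let $E$ be the $S$-slice containing $C$. For every unit vector $p\in\R^S$ there are a maximizer $x$ of $p^\top z$ over $C$ and $i\in S$ with $p_iG_i(x)<0$. This is (T1) when $p^\top z$ is not constant on $C$. Otherwise every point of $C$ is a maximizer, and we apply (T1) to $p_ie_i$ for some $i$ with $p_i\ne0$.

A short improving move from $x$ thus ends at a point $y$ with $p^\top y>\max_Cp^\top z$. This inequality persists for nearby $p$, so finitely many moves serve all unit vectors of $\R^S$. The convex hull $P$ of their endpoints satisfies $C\subset\inte P$, and (T2) supplies the zeros.
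\pe

\begin{lemj}\label{lem:networks}
Suppose $G$ has a trap, and consider \eqref{sys} with $G$ in place of $F$.
\begin{itemize}
\item[\rm(i)] Some fixed weight-balanced network, in which each node hosts exactly one player, has a rest point at which the nodes disagree.
\item[\rm(ii)] Some periodic simple network has a periodic solution along which the decision of some player is not constant.
\end{itemize}
\end{lemj}
\pb Take the data of Lemma \ref{lem:polytope}. Let $i_k$ be the player and $d_k=\pm e_{i_k}$ the direction of the $k$th move. For each $i\in\mathcal N$ choose a zero $u_i\in\inte P$ of $G_i$. For $i\in S$ the function $G_i$ takes both signs on $\inte P$, so we can and do choose $u_i$ in the closure of $\{z\in E\colon G_i(z)>0\}$.

Define \emph{anchors} $v_k=y_k$ for $k\le n$ and $v_{n+i}=u_i$, and put $i_{n+i}=i$. Let $\lambda_m$ be barycentric weights for all $n+N$ anchors.

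(i) Put $\pi_k=G_{i_k}(v_k)e_{i_k}\in\R^S$ and
\[
w_{km}=\frac{|G_{i_k}(y_k)|}{\|y_k-x_k\|}\lambda_m(x_k)\quad(k\le n),\qquad w_{km}=\lambda_m(v_k)\quad(k>n).
\]
These weights are positive and $\sum_mw_{km}(v_m-v_k)=\pi_k$. So the anchors form a rest point of the network in which node $k$ hosts player $i_k$. It remains to balance this network.

Let $\xi$ be a positive left null vector of its Laplacian, and put $f_{km}=\xi_kw_{km}$ for $k\ne m$. Then $f$ is a \emph{circulation}, meaning that $\sum_mf_{km}=\sum_mf_{mk}$ for all $k$, and
\begin{align}\label{eq:circulation}
\sum_mf_{km}(v_m-v_k)=\xi_k\pi_k\quad\text{for all }k.
\end{align}
The left side defines a linear map from the real circulations to the families of vectors in $\R^S$ with zero sum. We claim that it is onto. Let a family $(q_k)$ in $\R^S$ be orthogonal to its image. The orthogonal complement of the circulations consists of the potential differences, so $q_k^\top(v_m-v_k)=\phi_m-\phi_k$ for some numbers $\phi_k$. Then $(q_k-q_{k'})^\top v_m$ does not depend on $m$. The anchors affinely span $E$, so all $q_k$ are equal. This proves the claim.

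Consequently, \eqref{eq:circulation} still has a positive circulation as a solution after any sufficiently small change of $\xi$ and of the anchors within $E$ that preserves $\sum_k\xi_k\pi_k=0$. Replace $\xi$ by a nearby positive rational vector, rounding so that $\sum_{k\colon i_k=i}\xi_kG_i(v_k)\le0$ for each $i\in S$. Near $u_i$ the function $G_i$ takes all small nonnegative values, so a small displacement of $u_i$ restores equality. We may therefore assume, after multiplying $f$ and $\xi$ by a common factor, that the $\xi_k$ in \eqref{eq:circulation} are positive integers.

Now take $\xi_k$ copies of node $k$. For $m\ne k$, let every copy of $k$ listen to every copy of $m$ with weight $f_{km}/(\xi_k\xi_m)$. A copy of $k$ has incoming weight $\sum_mf_{km}/\xi_k$ and outgoing weight $\sum_mf_{mk}/\xi_k$, and these are equal. By \eqref{eq:circulation}, placing the copies of $k$ at $v_k$ gives a rest point.

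(ii) Return to the original anchors and place a node at each of them. For $j\notin S$ the node at $u_j$ hosts player $j$, and the other anchor nodes are relays. Add one node for each player $i\in S$. We prescribe a periodic motion in which the anchor nodes stand still, and then choose weights that produce it.

Prolong each move slightly beyond $y_k$ so that it stays improving. Let $\sigma>0$ be a lower bound for all $|G_{i_k}|$ on the prolonged segments. The node of player $i\in S$ follows a closed polygonal path $\gamma_i$ at speed at most $\sigma$. For each $k\le n$ with $i_k=i$, it runs from $x_k$ to the end of the prolonged segment and back. Between these excursions it stays in $\conv\{x_1,\dots,x_n\}\subset\inte P$. Slowing down if needed, we give all paths the same period.

The consensus term of this node must equal $b=\dot\gamma_i+G_i(\gamma_i)e_i\in\R^S$. Fix a small $\rho>0$. Between excursions, $\gamma_i+\rho b\in\inte P$, and the weights $\lambda_m(\gamma_i+\rho b)/\rho$ on the anchors produce $b$. During an excursion, $\gamma_i=x_k+sd_k$ with $s\ge0$, and $b=-\theta d_k$ with $\theta=|G_i(\gamma_i)|-\dot s\ge0$. Here we use the weights $\theta\lambda_m(x_k-\rho d_k)/(s+\rho)$.

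The node at $u_j$ always uses the weights $\lambda_m(u_j)$, and it stands still. The relay at $y_k$ listens only during the part of the $k$th excursion in which $\gamma_{i_k}=y_k+sd_k$ with $s>0$. It then puts weight $1$ on the moving node and weights $s\lambda_m(x_k)/\|y_k-x_k\|$ on the anchors. The two contributions are $sd_k$ and $-sd_k$, so it also stands still.

All these weights are bounded and periodic. In each period every node listens to every other anchor node for a positive time, and every moving node is heard by a relay for a positive time. So the weights are admissible.
\pe

\subsection{Games without a trap}

Fix the nodes, the sets $O_k$, and a class $\mathcal A$. A \emph{backward solution} is a pair $(a,\bz)$, where $a\in\mathcal A$ and $\bz$ is a bounded solution of \eqref{sys} for $G$ on $(-\infty,0]$. Its \emph{shifts} are the pairs $(a(s+\cdot),\bz(s+\cdot))$ with $s\le0$.

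We use weak$^*$ convergence for $a$ and locally uniform convergence for $\bz$ and $G$. Suppose $G^{(q)}\to G$, and take uniformly bounded solutions for $G^{(q)}$, with weights in $\mathcal A$, on intervals that exhaust $(-\infty,0]$. Then a subsequence converges to a backward solution for $G$. This follows from the Arzel\`a--Ascoli theorem and the integral form of \eqref{sys}, which is affine in $a$.

Player $i$ is \emph{active at time $t$} if $G_i(\bz^k(t))\ne0$ for some node $k$ that hosts it. The \emph{active set} of a backward solution consists of the players that are active at some time. For any other player $j$, the $j$th entries obey $\dot h=-L(t)h$, so they are equal to one constant. Hence a backward solution with active set $S\ne\emptyset$ lies in an $S$-slice. One with empty active set is a constant $\one\otimes c$ with $G(c)=0$.

A subset of an $S$-slice $E$ is \emph{invariant} if no improving move of a player in $S$ leads out of it. The closure of an invariant set is invariant, because improving moves can be translated slightly. If $K$ is convex and invariant, then
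\begin{align}\label{eq:normal}
p_iG_i(x)\ge0\quad\text{for all $i$ and every outward normal $p\in\R^S$ at $x\in K$}.
\end{align}
Indeed, otherwise a short improving move would leave $K$.

For $C\subseteq E$, let $R(C)$ be the set of points obtained from $C$ by finitely many convex combinations and improving moves of players in $S$. Its closure $K(C)$ is the smallest closed convex invariant set containing $C$.

\begin{lemj}\label{lem:closing}
Let $C$ be a nonempty compact subset of an $S$-slice with $C\subset\inte K(C)$. If every $G_j$, $j\notin S$, has a zero in $C$, then $G$ has a trap.
\end{lemj}
\pb Since $R(C)$ is convex, $C\subset\inte R(C)$. By compactness, $C$ lies in the interior of the convex hull of finitely many points of $R(C)$. Add all points used in deriving them. We obtain a finite list in which each point belongs to $C$, or is a convex combination of earlier points, or is reached from an earlier point by an improving move. Let $P$ be its convex hull.

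Suppose $p^\top z$ is not constant on $P$, and let $y$ be its first maximizer in the list. Then $y\notin C$, because $C\subset\inte P$. Nor is $y$ a convex combination of earlier points. So $y$ is reached by an improving move of some player $i$ that strictly increases $p^\top z$, which gives $p_iG_i(y)<0$. This proves (T1). Condition (T2) follows from (T1) for the players in $S$ and holds by hypothesis for the others.
\pe

The next lemma is the key step. Its second part says that a solution in which all players of $S$ keep acting cannot touch the boundary of an invariant convex set that contains it.

\begin{lemj}\label{lem:max}
Let $K$ be a closed convex invariant subset of an $S$-slice $E$. Let $\bz$ be a solution with all $\bz^k(t)\in E$ along which only players in $S$ are active.
\begin{itemize}
\item[\rm(i)] If all $\bz^k(s)$ lie in $K$, then all $\bz^k(t)$ lie in $K$ for $t\ge s$.
\item[\rm(ii)] Suppose $\bz$ is a backward solution with all $\bz^k(t)\in K$, and every player in $S$ is active at arbitrarily early times. Then $\bz^k(0)\in\inte K$ for every $k$.
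\end{itemize}
\end{lemj}
\pb Consider Lipschitz curves $w^k$ in $E$ with $\dot w^k=\sum_ma_{km}(w^m-w^k)+b^k$, and put $D(t)=\max_k\dist(w^k(t),K)$. At almost every time with $D=0$ we have $\dot D=0$. At almost every time with $D>0$, take a maximizing $k$ and let $\nu$ be the gradient of the distance at $w^k$. Convexity gives $\nu^\top(w^m-w^k)\le\dist(w^m,K)-\dist(w^k,K)\le0$, and so
\begin{align}\label{eq:distance}
\dot D=\nu^\top\dot w^k\le\nu^\top b^k.
\end{align}
By \eqref{eq:normal}, the projection $\hat w^k$ satisfies $\nu_jG_j(\hat w^k)\ge0$ for all $j$.

(i) Take $w=\bz$. Then $\dot D\le\sum_{j\in O_k}\nu_j[G_j(\hat w^k)-G_j(w^k)]\le\ell D$, where $\ell$ is a local Lipschitz constant of $G$. Gronwall's inequality gives $D=0$.

(ii) Suppose $K$ has a unit outward normal $p\in\R^S$ at $\bz^{k_0}(0)$, and choose $i$ with $p_i\ne0$. There are a node $k_1$ hosting $i$, a constant $\gamma>0$, and an interval $I=[t_1,t_2]$ with $0<|I|\le1$ and $t_2\le-MT$, such that $|G_i(\bz^{k_1}(t))|\ge\gamma$ on $I$. Let $\chi_k(t)$ be $1$ if $k=k_1$ and $t\in I$, and $0$ otherwise. Solve
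\[
\dot h=-L(t)h+\chi,\qquad h(t_1)=0.
\]
Then $0\le h_k\le1$, and $h_{k_0}(0)\ge\beta|I|$ by \eqref{eq:positive}.

For a small $\eta$ with the sign of $p_i$, define $w^k=\bz^k+\eta h_ke_i$ on $[t_1,0]$. These curves satisfy the equation above with
\[
b^k=-\sum_{j\in O_k}G_j(\bz^k)e_j+\eta\chi_ke_i.
\]
Note that $G$ is evaluated along the unperturbed solution. We have $D(t_1)=0$, while the supporting hyperplane at $\bz^{k_0}(0)$ gives
\begin{align}\label{eq:firstorder}
D(0)\ge\beta|I|\,|p_i|\,|\eta|.
\end{align}

We now bound $D(0)$ from above. Let $\ell$ be a Lipschitz constant of $G$ within unit distance of the points $\bz^k(t)$, $t\in[t_1,0]$. Take $|\eta|\le1$ with $(1+\ell)|\eta|<\gamma$. Since $\bz^k\in K$, we have $\|\hat w^k-\bz^k\|\le|\eta|$.

If $|G_j(\bz^k)|>\ell|\eta|$, then $G_j(\bz^k)$ and $G_j(\hat w^k)$ have the same strict sign. So $\nu_jG_j(\bz^k)\ge0$, and the $j$th term of $\nu^\top b^k$ is nonpositive. This also applies to the term containing $\eta\chi_k$, because $|G_i(\bz^k)|>(1+\ell)|\eta|$ when $\chi_k=1$. Only the terms with small gradients remain in \eqref{eq:distance}, and hence
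\[
\frac{D(0)}{|\eta|}\le\sum_k\sum_{j\in O_k}\int_{t_1}^0\frac{|G_j(\bz^k(t))|}{|\eta|}\,\one_{\{|G_j(\bz^k(t))|\le\ell|\eta|\}}\,dt.
\]
Each integrand is at most $\ell$, and for each fixed $t$ it vanishes once $|\eta|$ is small. By dominated convergence the right side tends to zero as $\eta\to0$. This contradicts \eqref{eq:firstorder}.
\pe

\begin{lemj}\label{lem:family}
Let $\mathcal B$ be a nonempty compact set of backward solutions that is closed under shifts. If every element has a nonempty active set, then $G$ has a trap.
\end{lemj}
\pb Choose an element whose active set $S$ is minimal under inclusion, and let $E$ be its $S$-slice. Let $\mathcal B'$ consist of the elements that lie in $E$ and have their active set contained in $S$. This set is compact and closed under shifts. By minimality, all its elements have active set exactly $S$. Applying this to their shifts shows that every player in $S$ is active at arbitrarily early times.

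The set $C$ of all points $\bz^k(0)$, with $(a,\bz)\in\mathcal B'$ and $1\le k\le M$, is compact. It also contains all the values $\bz^k(t)$, $t\le0$. Lemma \ref{lem:max}(ii) gives $C\subset\inte K(C)$. For $j\notin S$, the function $G_j$ vanishes at the estimate of any node that hosts $j$. So Lemma \ref{lem:closing} applies.
\pe

In the absence of a trap, Lemma \ref{lem:family} will bring each bounded solution arbitrarily close to an equilibrium. The next two lemmas keep it there. For $G(0)=0$ and $r>0$, call $G(r\,\cdot)/r$ a \emph{rescaling} of $G$. If $\bz$ is a solution for $G$, then $\bz/r$ is a solution for this rescaling.

\begin{lemj}\label{lem:exp}
Let $\mathcal H$ be a set of maps that vanish at $0$ and share a global Lipschitz constant. Suppose $\mathcal H$ is closed under rescaling and under locally uniform limits. If no $G\in\mathcal H$ has a nonzero backward solution, then there are $c_1,c_2>0$ such that
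\begin{align}\label{eq:ges}
\|\bz(t)\|\le c_1e^{-c_2(t-s)}\|\bz(s)\|,\qquad t\ge s,
\end{align}
for all solutions with $G\in\mathcal H$ and $a\in\mathcal A$.
\end{lemj}
\pb There is $\tau>0$ such that all these solutions satisfy $\|\bz(t)\|\le\frac12\max_{[t-\tau,t]}\|\bz\|$. Otherwise, take counterexamples with $\tau\to\infty$, shift $t$ to $0$, and rescale so that the maximum is $1$. Since $\mathcal H$ is compact, a subsequence converges to a backward solution with $\|\bz(0)\|\ge\frac12$.

It follows by induction that $\sup_{t\ge s+q\tau}\|\bz(t)\|\le2^{-q}\max_{[s,s+\tau]}\|\bz\|$ for all integers $q\ge0$. Finally, $\|\dot\bz\|\le\Lambda\|\bz\|$ for a common constant $\Lambda$, so the last maximum is at most $e^{\Lambda\tau}\|\bz(s)\|$.
\pe

\begin{lemj}\label{lem:linear}
Let $A$ be a nonsingular matrix.
\begin{itemize}
\item[\rm(i)] If $G(z)=Az$ has no trap, then its solutions satisfy \eqref{eq:ges}.
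\item[\rm(ii)] Let $F$ be continuously differentiable with $F(z^*)=0$ and $DF(z^*)=A$. If $z\mapsto Az$ has a trap, then so does $F$.
\end{itemize}
\end{lemj}
\pb (i) By Lemma \ref{lem:exp}, it suffices to exclude nonzero backward solutions. Suppose there is one. Choose one with minimal active set $S$, and scale it so that $\|\bz\|\le1$. Then $S\ne\emptyset$, because $A$ is nonsingular. Let $E$ be its $S$-slice. Let $\mathcal B'$ consist of all backward solutions in $E$ with $\|\bz\|\le1$ and active set contained in $S$, and define $C$ as in the proof of Lemma \ref{lem:family}.

By uniqueness of solutions, the shifts of a nonzero element of $\mathcal B'$ are nonzero, so their active set is $S$. By Lemma \ref{lem:max}(ii), the points $\bz^k(0)$ of every nonzero element lie in $\inte K(C)$. If $\mathcal B'$ also contains the zero solution, then $E=\R^S$ and $\mathcal B'$ is symmetric under $\bz\mapsto-\bz$. In that case $0$ is the midpoint of two interior points. Thus $C\subset\inte K(C)$, and Lemma \ref{lem:closing} yields a trap.

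(ii) Take the data of Lemma \ref{lem:polytope} for $z\mapsto Az$, and fix $u\in\inte P$. For $j\notin S$, the linear function $(Az)_j$ has a zero in $\inte P$. So it either takes both signs there or vanishes on all of $P$.

As $r\to0$, the maps $F^{(r)}(z)=F(z^*+rz)/r$ converge locally uniformly to $Az$. The inverse function theorem gives $b_r\to0$ with $F^{(r)}(u+b_r)=Au$. For small $r$, the moves translated by $b_r$ are improving for $F^{(r)}$. For $j\notin S$, the function $F^{(r)}_j$ either changes sign on $\inte P+b_r$ or vanishes at $u+b_r$. By Lemma \ref{lem:polytope}, $F^{(r)}$ has a trap, and hence so does $F$.
\pe

We can now prove the first characterization.

\begin{thmj}\label{thm:main}
Let Assumptions \ref{ass:convex} and \ref{ass:regular} hold, and fix any $\alpha>0$. The following are equivalent.
\begin{itemize}
\item[\rm(a)] $F$ has no trap.
\item[\rm(b)] On every network, every solution of \eqref{sys} that is bounded on $[0,\infty)$ converges exponentially to $\one\otimes z^*$ for some Nash equilibrium $z^*$.
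\item[\rm(c)] On every fixed weight-balanced network, every rest point of \eqref{sys} has the form $\one\otimes z^*$ with $z^*$ a Nash equilibrium.
\item[\rm(d)] On every periodic simple network, the decisions converge along every bounded solution of \eqref{sys}.
\end{itemize}
\end{thmj}
\pb Clearly (b) implies (c) and (d). Each of these implies (a) by Lemma \ref{lem:networks}.

Assume (a), and let $\bz$ be a bounded solution with weights $a\in\mathcal A$. Let $\mathcal B$ be the set of all limits of $(a(t_q+\cdot),\bz(t_q+\cdot))$ with $t_q\to\infty$, regarded as backward solutions. It is nonempty, compact, and closed under shifts. By Lemma \ref{lem:family}, it has an element with empty active set. Therefore $\bz(t_q)\to\one\otimes z^*$ along some sequence $t_q\to\infty$, where $F(z^*)=0$.

By Lemma \ref{lem:linear}(ii), the map $z\mapsto DF(z^*)z$ has no trap. By Lemma \ref{lem:linear}(i), the linearization of \eqref{sys} at $\one\otimes z^*$ satisfies \eqref{eq:ges}. The nonlinear remainder is $o(\|\bz-\one\otimes z^*\|)$ and does not depend on time. Variation of constants and Gronwall's inequality then give a neighborhood of $\one\otimes z^*$, independent of the starting time, from which all solutions converge exponentially. Our solution enters this neighborhood, which proves (b).
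\pe

\begin{remj}
Traps depend only on the signs of the partial gradients. Under Assumptions \ref{ass:convex} and \ref{ass:regular}, the same is therefore true of property (b), and monotonicity or Lipschitz constants play no role in it. The equivalence of (b) and (c) also clarifies the role of imbalance: restricting attention to weight-balanced networks does not enlarge the class of games that need no gain condition.
\end{remj}

In many games the structure that excludes traps also bounds the solutions.

\begin{corj}\label{cor:classes}
Let Assumptions \ref{ass:convex} and \ref{ass:regular} hold together with one of the following conditions.
\begin{itemize}
\item[\rm(i)] There is a continuously differentiable, strictly convex and coercive function $\Phi$ with $F_i\,\partial\Phi/\partial z_i\ge0$ for all $i$.
\item[\rm(ii)] $F$ is strongly monotone and $\partial F_i/\partial z_j\le0$ for all $i\ne j$.
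\item[\rm(iii)] Best responses exist and are unique, and the best-response map is a contraction in a weighted maximum norm.
\end{itemize}
Then, for every network and every $\alpha>0$, every solution of \eqref{sys} converges exponentially to consensus on a Nash equilibrium.
\end{corj}
\pb In each case we exclude a trap $C$, and we show that every finite set lies in a compact convex invariant subset of $\R^N$. Lemma \ref{lem:max}(i) with $S=\mathcal N$ then bounds all solutions, and Theorem \ref{thm:main} applies.

(i) Let $x$ maximize $\Phi$ on $C$, and put $p=\nabla\Phi(x)$. For $y\in C\setminus\{x\}$ we have $p^\top(y-x)<\Phi(y)-\Phi(x)\le0$. So $x$ is the only maximizer of $p^\top z$, and (T1) fails. The sublevel sets of $\Phi$ are invariant.

(ii) Every average of Jacobians of $F$ is a nonsingular M-matrix and has a nonnegative inverse. Hence $F(x)\le F(y)$ implies $x\le y$ componentwise. Let $b$ be the componentwise maximum of $C$. For each $i$, (T1) or (T2) gives $x\in C$ with $x_i=b_i$ and $F_i(x)\le0$. So $F(b)\le0$ and $b\le z^*$. Likewise the componentwise minimum is at least $z^*$, and $C$ is a single point. The boxes with corners $F^{-1}(\pm\rho\one)$, $\rho>0$, are invariant and exhaust $\R^N$.

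(iii) Let $x\in C$ be farthest from the equilibrium $z^*$ in the given norm, and let coordinate $i$ attain this distance, say with $x_i>z_i^*$. At every $y\in C$ with $y_i=x_i$, the best response of player $i$ is smaller than $y_i$, so $F_i(y)>0$. This contradicts (T1) for $p=e_i$ if $z_i$ varies on $C$, and it contradicts (T2) otherwise. The balls centered at $z^*$ are invariant.
\pe

Case (iii) is a continuous-time counterpart of the diagonal dominance result in \cite{nguyen}.

\subsection{Global exponential stability}

We return to the hypotheses and the conclusion of \cite{tang}. Global exponential stability means that \eqref{eq:ges} holds with $\bz-\one\otimes z^*$ in place of $\bz$. This property is unchanged by rescaling, so it must also involve the behavior of the game at infinity. Under Assumption \ref{ass:monotone}, let
\[
\mathcal H(F)=\text{the locally uniform closure of }\{z\mapsto F(z^*+rz)/r\colon r>0\}.
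\]
Its members vanish at $0$ and have the same monotonicity and Lipschitz bounds as $F$. They need not be differentiable, so linearization is no longer available.

\begin{thmj}\label{thm:global}
Let Assumptions \ref{ass:convex} and \ref{ass:monotone} hold, and fix any $\alpha>0$. The following are equivalent.
\begin{itemize}
\item[\rm(a)] No member of $\mathcal H(F)$ has a trap.
\item[\rm(b)] The state $\one\otimes z^*$ is globally exponentially stable for \eqref{sys} on every network.
\item[\rm(c)] The same holds on every fixed weight-balanced network.
\item[\rm(d)] The same holds on every periodic simple network.
\end{itemize}
\end{thmj}
\pb Clearly (b) implies (c) and (d). On a given network, the exponential estimate passes with the same constants to all rescalings, and then to their limits. So (c) or (d) rules out the solutions of Lemma \ref{lem:networks} for each $G\in\mathcal H(F)$, and (a) follows.

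Assume (a). By Lemma \ref{lem:exp}, it suffices to exclude nonzero backward solutions. Suppose there are some. Among all of them, for all members of $\mathcal H(F)$, choose one with minimal active set $S$. Call it $(a,\bz)$, and call its map $G$. Each member of $\mathcal H(F)$ has $0$ as its only zero, so nonzero backward solutions have nonempty active sets.

If $\inf_{t\le0}\|\bz(t)\|>0$, then Lemma \ref{lem:family}, applied to the closure of the shifts of $(a,\bz)$, gives a trap of $G$. We may thus assume that the infimum is zero. The solution then lies in the slice $\R^S$.

\emph{Step 1: invariant sets.} Put $K_t=K(\{\bz^1(t),\dots,\bz^M(t)\})$. By Lemma \ref{lem:max}(i), $K_t\subseteq K_s$ for $s\le t$. Moreover $0\in K_t$. Indeed, if $x$ is the point of $K_t$ nearest to $0$, then $-x$ is an outward normal at $x$. Then \eqref{eq:normal} gives $x^\top G(x)\le0$, and strong monotonicity gives $x=0$.

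\emph{Step 2: magnification.} Choose $r_q\downarrow0$ with $r_q<\|\bz(0)\|$. Let $\Lambda$ satisfy $\|\dot\bz\|\le\Lambda\|\bz\|$. Pick a time at which $\|\bz\|\le r_qe^{-\Lambda q}$, and let $s_q$ be the first later time at which $\|\bz\|=r_q$. Then $\|\bz\|\le r_q$ on $[s_q-q,s_q]$. Since $\bz$ never vanishes, $s_q\to-\infty$. After passing to a subsequence, $s_q$ decreases, the weights $a(s_q+\cdot)$ converge, and
\[
G^{(q)}=G(r_q\,\cdot)/r_q\to\tilde G\in\mathcal H(F),\qquad \bz(s_q+\cdot)/r_q\to\tilde\bz.
\]
The limit is a backward solution for $\tilde G$ in $\R^S$, with $\|\tilde\bz(0)\|=1$ and active set contained in $S$. Its shifts are nonzero as well. By minimality of $S$, every player in $S$ is active along $\tilde\bz$ at arbitrarily early times.

\emph{Step 3: a trap.} The convex sets $\Gamma_q=K_{s_q}/r_q$ increase with $q$ by Step 1, and $\Gamma_q$ is invariant for $G^{(q)}$. A move that is improving for $\tilde G$ is improving for $G^{(q)}$ when $q$ is large. Hence $\Gamma=\bigcup_q\Gamma_q$ and its closure are invariant for $\tilde G$.

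For $t\le0$, the point $\bz^k(s_q+t)/r_q$ belongs to $\Gamma_{q'}$ for all large $q'$. So $\tilde\bz$ lies in the closure of $\Gamma$, and Lemma \ref{lem:max}(ii) gives $\tilde\bz^k(0)\in\inte\Gamma$ for all $k$. Choose a polytope in $\Gamma$ that contains these $M$ points in its interior. For large $q$, this polytope is contained in $\Gamma_q$, and its interior contains all $\bz^k(s_q)/r_q$. Thus $\bz^k(s_q)\in\inte K_{s_q}$ for every $k$. Lemma \ref{lem:closing}, applied to $C=\{\bz^1(s_q),\dots,\bz^M(s_q)\}$, gives a trap of $G$. This contradicts (a).
\pe

\subsection{Quadratic games}

Let $F(z)=A(z-z^*)$ with $A+A^\top$ positive definite. A best response of player $i$ multiplies the error $z-z^*$ by
\[
B_i=I-e_ie_i^\top A/A_{ii}.
\]
We use the theorem of Berger and Wang \cite{berger}: for a finite set of square matrices,
\[
\lim_{q\to\infty}\max_\Pi\|\Pi\|^{1/q}=\limsup_{q\to\infty}\max_\Pi\varrho(\Pi)^{1/q},
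\]
where $\Pi$ ranges over the products of $q$ matrices from the set and $\varrho$ is the spectral radius.

\begin{thmj}\label{thm:quad}
For such a game and any fixed $\alpha>0$, the following are equivalent.
\begin{itemize}
\item[\rm(a)] $F$ has no trap.
\item[\rm(b)] The state $\one\otimes z^*$ is globally exponentially stable on every network.
\item[\rm(c)] All solutions converge to $\one\otimes z^*$ on every periodic standard network.
\item[\rm(d)] Every finite product of the matrices $B_i$ has spectral radius at most $1$.
\end{itemize}
\end{thmj}
\pb Take $z^*=0$. Lemma \ref{lem:linear}(i) shows that (a) implies (b), and (b) implies (c).

Suppose (d) fails for $\Pi=B_{i_q}\cdots B_{i_1}$. Consider the star in which all other nodes listen to node $i$ with weight $1$, while node $i$ listens to nobody. As $\tau\to\infty$, its transition map over a time $\tau$ tends to $\bz\mapsto\one\otimes B_i\bz^i$. Use the stars of $i_1,\dots,i_q$ periodically, each for a time $\tau$. The transition map over one period tends to $\bz\mapsto\one\otimes\Pi\bz^{i_1}$, so its spectral radius exceeds $1$ for some large $\tau$. This persists when a small constant is added to all weights, which makes them admissible. Hence (c) fails.

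Finally, suppose $F$ has a trap, and take the data of Lemma \ref{lem:polytope}. The principal submatrix $A_{SS}$ is nonsingular. Translate $E$ to $\R^S$ so that the point where all $F_i$, $i\in S$, vanish becomes the origin. An improving move of player $i\in S$ from $x$ then ends on the segment $[x,B_ix]$. The set $Q=\conv(P\cup-P)$ is the unit ball of a norm on $\R^S$, and all $x_k$ lie in $\theta Q$ for some $\theta\in(0,1)$. With $\Sigma=\{I\}\cup\{B_i\colon i\in S\}$, we get
\[
Q\subseteq\theta\conv\bigcup_{B\in\Sigma}BQ.
\]
Iterating shows that, for each $q$, some product of $q$ members of $\Sigma$ has norm at least $\theta^{-q}$ on the invariant subspace $\R^S$. By the Berger--Wang theorem, some product has spectral radius greater than $1$. So (d) implies (a).
\pe

\section{Examples}\label{sec:ex}

\noindent\textbf{Example 1 (oligopolies and network games).} Let $W$ be a symmetric matrix with zero diagonal. Let Assumption \ref{ass:convex} hold with $\partial^2J_i/\partial z_i^2>0$, and let the best response of player $i$ be $r_i((Wz)_i)$. Assume that each $r_i\colon\R\to\R$ is continuously differentiable and
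\[
-\beta_1\le r_i'\le-\beta_0<0,\qquad\beta_1|\lambda_{\min}(W)|<1.
\]
Conditions on the lowest eigenvalue of this kind come from \cite{bramoulle,allouch}. Such a game need not be monotone or have an exact potential. Following the construction in \cite{dubey}, put
\[
\Phi(z)=\tfrac12z^\top Wz-\sum_i\int_0^{z_i}r_i^{-1}(s)\,ds.
\]
Its Hessian is at least $(\lambda_{\min}(W)+1/\beta_1)I$, so $\Phi$ is strongly convex. Both $\partial\Phi/\partial z_i$ and $F_i$ have the sign of $z_i-r_i((Wz)_i)$. At the equilibrium each row of $DF$ is a positive multiple of the same row of the Hessian, so Assumption \ref{ass:regular} holds. Thus Corollary \ref{cor:classes}(i) applies.

The game simulated in \cite{tang} has $W=\one\one^\top-I$ and $r_i'=-\frac12$. It is therefore solved on every strongly connected digraph with every gain, with or without the eigenvector estimator.

\medskip
\noindent\textbf{Example 2 (the class of networks matters).} Let $F(z)=(z_1+bz_2,\ z_2-bz_1)$. The matrices $B_1,B_2$ are projections, and $B_1B_2$ has eigenvalues $0$ and $-b^2$. By Theorem \ref{thm:quad}, convergence holds on all networks exactly when $|b|\le1$. This includes $|b|=1$, where alternating best responses cycle forever.

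Now take a fixed standard network with $\alpha a_{12}=p$ and $\alpha a_{21}=q$, and put $\sigma=p+q$. The characteristic equation of \eqref{sys} is
\[
(w+p)(w+q)+b^2pq=0,\qquad w=s^2+(\sigma+1)s.
\]
Real roots $w$ are negative and give stable roots $s$. Nonreal roots satisfy $\operatorname{Re}w=-\sigma/2$ and $(\operatorname{Im}w)^2\le b^2\sigma^2/4$. They give stable roots $s$ when $(\operatorname{Im}w)^2<(\sigma+1)^2\sigma/2$, and this holds for all $\sigma>0$ if $b^2<8$. So for $1<b^2<8$ the game has a trap, yet it is solved on every fixed standard network. For that smaller class of networks, the absence of traps is sufficient but not necessary.

\medskip
\noindent\textbf{Example 3 (a trap without improvement cycles).} Let three players share the cost
\[
\Phi(z)=\tfrac12(z_1^2+z_2^2)+25(z_3-z_1z_2)^2.
\]
It is coercive and strictly convex in each variable. Its only critical point is $0$, and this point is nondegenerate. Since $\Phi$ is an exact potential, there is no improvement cycle. Nevertheless, the moves
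\[
(0,\tfrac14,1)\to(3,\tfrac14,1),\qquad(\tfrac65,\tfrac65,1)\to(\tfrac65,\tfrac65,\tfrac75),\qquad(0,0,1)\to(0,0,\tfrac12)
\]
are improving. On the first segment $F_1=\frac{33}{8}z_1-\frac{25}{2}<0$, and on the other two $F_3=50(z_3-z_1z_2)$ has the required sign. Add the three images of the first move under the symmetries generated by $z_1\leftrightarrow z_2$ and $(z_1,z_2)\mapsto(-z_1,-z_2)$.

The convex hull of the six endpoints contains the rectangle
\[
z_3=1,\qquad|z_1+z_2|\le\tfrac{13}{4},\qquad|z_1-z_2|\le\tfrac{11}{4},
\]
as well as points above and below it. All six starting points lie strictly inside this rectangle, so they are interior to the hull. By Lemma \ref{lem:polytope} the game has a trap, and by Lemma \ref{lem:networks} there are networks on which \eqref{sys} stalls or oscillates. The failure is created by averaging. It also shows that convexity of $\Phi$ cannot be omitted from Corollary \ref{cor:classes}(i).

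\section{Conclusion}\label{sec:con}

For games with scalar unconstrained decisions, we have characterized when consensus-based gradient play needs no gain condition on any network, allowing relays, repeated players and switching. In smooth convex games with nondegenerate equilibria, all bounded solutions converge exactly when there is no trap. In strongly monotone Lipschitz games, global exponential stability holds exactly when the scaling limits have no trap either. The exact class of games for fixed digraphs with one node per player and no relays is larger, and it remains to be determined. The corresponding questions for undirected networks and for constrained decisions are also left open.

\end{document}
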